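\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\loff}{\lambda_{\mathrm{off}}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\allowdisplaybreaks

\begin{document}

\title{Tight Online Guarantees for Balancing Submodularity and Cost\\ across Cost Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online selection with costs, elements arrive one at a time and we maintain a set $Q$ whose profit $f(Q)-c(Q)$ should be large. Here $f$ is monotone submodular and $c$ is linear. Algorithms are compared with $P(s)=\max_S\,(f(S)-s\,c(S))$, the best profit when costs are scaled up by $s$. The cost-scaled greedy algorithm earns $(1-1/s)P(s)$ for one scale chosen in advance. For $s=2$ this gives $\frac12 f(\opt)-c(\opt)$, and it has been open whether an online algorithm can improve the factor $\frac12$.

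We determine all guarantees of the form $\int P(s)\,d\lambda(s)$ that a randomized online algorithm can meet in expectation, for the unconstrained problem against an oblivious adversary. For general monotone submodular functions, $\lambda$ is attainable if and only if $\int\frac{s}{s-1}\,d\lambda(s)\le1$. Thus every attainable guarantee of this form is met by cost-scaled greedy with a random scale. For explicitly given coverage functions and sums of matroid ranks, the attainable region is strictly larger, and we describe it by a one-dimensional inequality. Our algorithms never undo a decision. Our lower bounds allow unlimited computation and free removal of selected elements, provided that the guarantee is required at all times. It follows that $\frac12$ is optimal, even for coverage. It also follows that, on $n$ elements, matching the guarantee of the offline greedy algorithm costs a factor $\Theta(\log n)$ in general and exactly $4$ for coverage.
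\end{abstract}

\section{Introduction}\label{sec:intro}

Many selection tasks weigh the value of a set against what must be paid for it. A company hires experts to cover the skills of a project, an advertiser pays users to seed a campaign, and a buyer procures services from sellers. Nikolakaki, Ene and Terzi~\cite{NET} model such tasks by the objective
\begin{equation}\label{eq:objective}
g(Q)=f(Q)-c(Q),
\end{equation}
with $f$ monotone submodular and $c$ linear. For elements that arrive online, they analyze a very simple rule: accept an element if its marginal value exceeds twice its cost. The rule earns at least $\frac12f(\opt)-c(\opt)$.

Their result raises two questions. The first is whether $\frac12$ is the right constant, since offline it can be replaced by $1-1/e$. Deng et al.~\cite{Deng} describe this as a long-standing open question. The second concerns the scale $2$. The rule earns nothing in a market where every element costs $60\%$ of its value, and a smaller scale does badly in other markets. An offline greedy algorithm serves all scales at once. One would like to know how much of this is possible online.

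\spara{Conceptual contributions:}
We treat the two questions together. Let $P(s)=\max_S(f(S)-s\,c(S))$. The usual bicriteria guarantees compare the profit with a multiple of one value $P(s)$. We consider arbitrary non-negative combinations $\int P(s)\,d\lambda(s)$. Such a guarantee adds up over independent parts of a market, so each part is credited at the scales that suit it. The offline greedy algorithm has a guarantee of this form, with $d\loff=ds/s^2$. We find exactly which measures $\lambda$ can be attained online. All results are for the unconstrained problem, in expectation, against an oblivious adversary.

\spara{General submodular functions:}
A measure $\lambda$ is attainable if and only if
\[
\int\frac{s}{s-1}\,d\lambda(s)\le1
\]
(Theorem~\ref{thm:general}). These are precisely the guarantees obtained by drawing one scale at random and running cost-scaled greedy. Adapting the scale, using exponential time, or discarding earlier choices for a full refund does not enlarge the region. The proof rests on one family of instances on which the guarantees of all scales are asymptotically tight \emph{simultaneously}, for every algorithm. As a consequence, online algorithms lose a factor $\Theta(\log n)$ against $\loff$.

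\spara{Coverage functions:}
Team formation has more structure, and it admits better algorithms. For explicitly given coverage functions, and more generally for sums of matroid ranks, the problem is equivalent to buying a single divisible good at falling prices, when $t$ units are worth $1-e^{-t}$ (Theorem~\ref{thm:coverage}). One case is a parameter-free hiring rule that earns
\[
\tfrac12\big(\sqrt{f(\opt)}-\sqrt{c(\opt)}\big)^2 ,
\]
which is positive whenever any profit is possible. This rule loses only a factor $4$ against $\loff$, and $4$ is optimal. At a single scale the extra structure does not help: the factor $\frac12$ of~\cite{NET} cannot be improved, even for a coverage function that is known in advance (Corollary~\ref{cor:half}).

\section{Related work}\label{sec:related}

\spara{Submodular value minus cost:}
Sviridenko, Vondr\'ak and Ward~\cite{SVW}, Feldman~\cite{Feldman} and Harshaw et al.~\cite{Harshaw} obtain essentially $(1-1/e)f(\opt)-c(\opt)$ offline. For the unconstrained problem, Jin et al.~\cite{Jin} show that greedy selection by the ratio of marginal value to cost earns $f(\opt)-c(\opt)-c(\opt)\ln\frac{f(\opt)}{c(\opt)}$. Streaming algorithms under a cardinality constraint appear in~\cite{NET,Kazemi}.

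\spara{Online algorithms:}
The online rule with scale $2$ is analyzed in~\cite{NET}. Cai, Thomas and Weinberg~\cite{CTW} had used the same rule as an approximate demand oracle. Wang et al.~\cite{Wang} give guarantees for other scales, and Deng et al.~\cite{Deng} turn such rules into posted-price and descending auctions. The positive half of Theorem~\ref{thm:general} is an average of these known bounds, so its content is the converse.

\spara{Lower bounds:}
Kapralov, Post and Vondr\'ak~\cite{KPV} show that $\frac12$ is optimal for polynomial-time online submodular welfare unless $\mathbf{NP}=\mathbf{RP}$. Our bounds need no complexity assumption. We hide one good element among symmetric decoys in each of many phases. This idea comes from the streaming lower bounds of Feldman et al.~\cite{FNSZ} and Huang et al.~\cite{HKMY}, and the instances in Appendix~\ref{app:coverage} are modeled on the coverage construction of~\cite{FNSZ}. What we add is a function that is hard at all scales at once, and a duality argument that extracts a price function from any algorithm for coverage.

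\spara{Tools behind the pricing algorithm:}
The one-dimensional problem is a relative of one-way trading~\cite{EFKT}. Matching online algorithms and lower bounds through a one-dimensional condition is familiar from allocation problems~\cite{DJ,HK}. We use the water levels of Hathcock et al.~\cite{Hathcock}, which come from the principal partition of a matroid. We also use the rounding rule of Dughmi, Roughgarden and Yan~\cite{DRY} and the Poisson clock argument of Calinescu et al.~\cite{CCPV}. The facts we need about these tools are proved below.

\section{Problem definition}\label{sec:prelim}

An instance has a ground set $V=\{v_1,\dots,v_n\}$, listed in order of arrival, a monotone submodular function $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$, and costs $c_v>0$. It is fixed before the algorithm makes any random choice. We write $c(S)=\sum_{v\in S}c_v$, $f(v|S)=f(S\cup\{v\})-f(S)$ and $a^+=\max\{a,0\}$. The set $\opt$ is a maximizer of $g$. With $V_i=\{v_1,\dots,v_i\}$, let
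\[
P_i(s)=\max_{S\subseteq V_i}\big(f(S)-s\,c(S)\big),\qquad P=P_n .
\]

\spara{Online models:}
At time $i$ the algorithm knows the restrictions of $f$ and $c$ to $V_i$. Starting from $Q_0=\emptyset$, a \emph{preemptive} algorithm chooses any $Q_i\subseteq Q_{i-1}\cup\{v_i\}$. Discarded elements cost nothing and cannot be recovered. The algorithm is \emph{irrevocable} if in addition $Q_{i-1}\subseteq Q_i$, which is the model of~\cite{NET}. Algorithms may be randomized and have unlimited time and memory. Unless we say otherwise, guarantees are required after every arrival. Without this requirement a preemptive algorithm could keep everything until the end.

\begin{problem}[{\sc Online-Multiscale}]
Given a finite Borel measure $\lambda$ on $[1,\infty)$, maintain $Q_i$ so that on every instance and at every time $i$,
\[
\E[g(Q_i)]\ \ge\ \int P_i(s)\,d\lambda(s).
\]
An algorithm that does so \emph{attains} $\lambda$.
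\end{problem}

\spara{Approximation guarantees:}
The \emph{profile} of $\lambda$ is the function
\[
\psi(u)=\int(1-su)^+\,d\lambda(s),\qquad u\ge0 .
\]
It is continuous, convex and non-increasing, and $\psi(1)=0$. Since $P(s)\ge(f(S)-s\,c(S))^+$, attaining $\lambda$ gives expected profit at least $f(S)\,\psi(c(S)/f(S))$ for every $S$ with $f(S)>0$. For example, a mass $\frac12$ at $s=2$ gives $\frac12f(\opt)-c(\opt)$.

As a second example, consider the offline algorithm of~\cite{Jin}. It repeatedly adds the element with the largest ratio $f(v|Q)/c_v$, while this ratio exceeds $1$. Let $Q^s$ be the prefix added with ratios above $s$. Then $f(v|Q^s)\le s\,c_v$ for all $v$, so $f(Q^s)\ge P(s)$. An element added with gain $a$ and ratio $b$ contributes $a(1-1/b)=a\int_1^bs^{-2}ds$ to the profit. Hence the profit is $\int_1^\infty f(Q^s)s^{-2}ds\ge\int P\,d\loff$, where $d\loff=ds/s^2$. The profile of $\loff$ is $1-u+u\ln u$ on $[0,1]$.

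\spara{Problem instances:}
A \emph{matroid rank sum} is a finite sum $f=\sum_jw_jr_j$, where $w_j>0$ and each $r_j$ is a matroid rank function on $V$. It is \emph{explicit} if at time $i$ the algorithm knows the weights and the restriction of each $r_j$ to $V_i$. In a \emph{coverage} function, $j$ is a skill, the elements are experts, and $r_j(S)$ indicates whether some expert in $S$ has skill $j$. Coverage functions are always explicit here: an arriving expert reveals her skills. They are \emph{unweighted} if all $w_j$ are equal. The team-formation objective of~\cite{NET} is an unweighted coverage function, and its influence and restaurant objectives are weighted ones.

\section{The {\tt Random-Scale Greedy} algorithm}\label{sec:general}

We begin with general monotone submodular functions. Algorithm~\ref{alg:random} draws a scale once and then runs cost-scaled greedy. We read $s/(s-1)$ as $+\infty$ at $s=1$.

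\begin{algorithm}[ht]
\textbf{Input:} Stream $V$, measure $\lambda$ with $\int\frac{s}{s-1}\,d\lambda(s)\le1$.\\
\textbf{Output:} Solution $Q$.
\begin{algorithmic}[1]
\STATE draw $s$ from the measure $\frac{s}{s-1}\,d\lambda(s)$; with the remaining probability set $s=\infty$
\STATE $Q\gets\emptyset$
\FOR{each arriving element $v$}
\STATE add $v$ to $Q$ if $f(v|Q)>s\,c_v$
\ENDFOR
\end{algorithmic}
\caption{The {\tt Random-Scale Greedy} algorithm.}\label{alg:random}
\end{algorithm}

\begin{thm}\label{thm:general}
If $\int\frac{s}{s-1}\,d\lambda(s)\le1$, then Algorithm~\ref{alg:random} attains $\lambda$ on all monotone submodular functions. Otherwise no preemptive algorithm does.
\end{thm}

The converse comes from a stronger statement. Call an algorithm \emph{solvent} if there is an integer $B\ge1$ such that $\E[c(Q_i)]\le B\,f(V)$ on every instance and at every time. An algorithm whose expected profit is never negative is solvent with $B=1$.

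\begin{thm}\label{thm:hard}
For every solvent preemptive algorithm and every integer $k\ge4$, there is an instance with $O(Bk^9)$ elements on which
\[
\E[g(Q_n)]\le\frac{k(k+2)}2
\qquad\text{and}\qquad
P(s)\ge\frac{k(k-3)}2\,\min\Big\{k+1,\frac{s}{s-1}\Big\}\quad\text{for all }s\in[1,k].
\]
This holds even if the algorithm knows $n$ and all the costs in advance.
\end{thm}

So the algorithm earns at most $(1+O(1/k))(1-1/s)P(s)$ for every $s\in[1+1/k,k]$, on one and the same instance. The offline greedy algorithm collects profit from all these scales, which gives the following gap.

\begin{cor}\label{cor:log}
For monotone submodular functions on $n$ elements, with $n$ known, the largest $\kappa$ for which $\kappa\loff$ is attainable is $\Theta(1/\log n)$. This holds for both irrevocable and preemptive algorithms.
\end{cor}

The proofs are in Appendix~\ref{app:general}.

\section{The {\tt Pricing} algorithm}\label{sec:coverage}

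We now turn to explicit matroid rank sums. The algorithm assigns a mass $x_v\ge0$ to each arriving element and accepts the element with probability $1-e^{-x_v}$. For coverage, the \emph{level} of a skill is the total mass of the experts who have it, so a skill at level $t$ is covered with probability $1-e^{-t}$. The algorithm is willing to pay $\pi(t)$, per unit of weight, for more mass on such a skill. Here $\pi$ is a \emph{price function}: a non-increasing, right-continuous map $[0,\infty)\to[0,1]$ that tends to $\pi(\infty)=0$.

For a general matroid rank function $r$ and $t>0$, let $S_t$ be the largest maximizer of $x(S)-t\,r(S)$. The level of $v$ is $\ell(v)=\sup\{t>0:v\in S_t\}$, with $\sup\emptyset=0$. For a skill, this is the level of the skill if $v$ has it, and $\infty$ otherwise. Writing $\ell_j$ for the level in $r_j$, we define the \emph{offer} to $v$ as
\[
p_v(x)=\sum_jw_j\,\pi(\ell_j(v)).
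\]

\begin{algorithm}[ht]
\textbf{Input:} Stream $V$, explicit matroid rank sum $f$, price function $\pi$.\\
\textbf{Output:} Solution $Q$.
\begin{algorithmic}[1]
\STATE $Q\gets\emptyset$, $x\gets0$
\FOR{each arriving element $v$}
\STATE set $x_v$ to the least non-negative value for which $p_v(x)\le c_v$
\STATE add $v$ to $Q$ with probability $1-e^{-x_v}$, independently of the past
\ENDFOR
\end{algorithmic}
\caption{The {\tt Pricing} algorithm.}\label{alg:price}
\end{algorithm}

\begin{thm}\label{thm:coverage}
Let $\lambda$ have profile $\psi$. The following are equivalent.
\begin{enumerate}
\item[(a)] An irrevocable algorithm attains $\lambda$ on all explicit matroid rank sums.
\item[(b)] A preemptive algorithm attains $\lambda$ on all unweighted coverage functions.
\item[(c)] On all unweighted coverage functions, an irrevocable algorithm has $\E[g(Q_i)]\ge f(S)\,\psi(c(S)/f(S))$ for all $i$ and all $S\subseteq V_i$ with $f(S)>0$.
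\item[(d)] There is a price function $\pi$ such that
\begin{equation}\label{eq:price}
\psi(\pi(t))\ \le\ 1-e^{-t}-\int_0^t\pi(y)\,dy\qquad\text{for all }t\ge0 .
\end{equation}
\end{enumerate}
If $\pi$ satisfies~\eqref{eq:price}, then Algorithm~\ref{alg:price} attains $\lambda$.
\end{thm}

The right side of~\eqref{eq:price} is the profit of a buyer who has acquired $t$ units of one good at the falling prices $\pi$. The left side is the profit she has promised at the current price. We analyze the algorithm in Appendix~\ref{app:price} and prove the converse in Appendix~\ref{app:coverage}. The next two corollaries are proved in Appendix~\ref{app:cor}.

\spara{A single scale:}
The first corollary answers the question recorded in~\cite{Deng}. Its lower bound applies to the weakest form of the guarantee, in which the algorithm is compared only with a maximizer of $g$ among the elements seen so far.

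\begin{cor}\label{cor:half}
Let $\alpha,\beta>0$. The guarantee $\E[g(Q)]\ge\alpha f(\opt)-\beta c(\opt)$ can be met online for monotone submodular functions if and only if $\alpha\le\beta/(1+\beta)$. The impossibility holds for preemptive algorithms on unweighted coverage functions, even if $f$ and the arrival order are known in advance and only the costs are revealed online.
\end{cor}

\spara{A parameter-free rule:}
For coverage and $\pi(t)=e^{-2t}$, Algorithm~\ref{alg:price} has a closed form. Keep for each skill the probability $q_j$ that it is uncovered, initially $1$. When $v$ arrives, compute $A=\sum_jw_jq_j^2$ over her skills. If $A>c_v$, hire her with probability $1-\sqrt{c_v/A}$ and, whatever the outcome, multiply $q_j$ by $\sqrt{c_v/A}$ for each of her skills. The work per expert is linear in her number of skills.

\begin{cor}\label{cor:four}
On explicit matroid rank sums, Algorithm~\ref{alg:price} with $\pi(t)=e^{-2t}$ satisfies
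\[
\E[g(Q)]\ \ge\ \frac14\int_1^\infty P(s)\,s^{-3/2}\,ds\ \ge\ \max\Big\{\frac14\int P\,d\loff,\ \ \frac12\big(\sqrt{f(\opt)}-\sqrt{c(\opt)}\big)^2\Big\}.
\]
On unweighted coverage functions, no preemptive algorithm attains $\kappa\loff$ with $\kappa>\frac14$. On the same class, no irrevocable algorithm earns $\kappa(\sqrt{f(S)}-\sqrt{c(S)})^2$ for all $S$ with $f(S)\ge c(S)$ if $\kappa>\frac12$.
\end{cor}

\section{Conclusions}

We characterized the non-negative combinations of bicriteria guarantees that can be met online for the unconstrained problem. For general monotone submodular functions, cost-scaled greedy with a random scale meets all of them. For coverage it is optimal at each single scale, but pricing the skills is better across scales by an unbounded factor. In both cases preemption leaves the attainable region unchanged.

Our characterizations concern guarantees that are linear in the curve $P(\cdot)$. We characterize the weaker guarantees of Theorem~\ref{thm:coverage}(c) only for irrevocable algorithms on coverage functions and explicit matroid rank sums. We do not know how much preemption helps for those.

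\appendix

\section{Analysis of Algorithm~\ref{alg:random} and the matching lower bound}\label{app:general}

Both of our lower bounds use the following observation.

\begin{lem}\label{lem:hide}
Suppose that a random instance contains a group of $N$ consecutive elements, one of which is \emph{planted}. Suppose that its index is uniform and independent of everything revealed up to the end of the group. If a preemptive algorithm holds at most $L$ elements of the group in expectation at that moment, then it holds the planted element with probability at most $L/N$, at that moment and at every later time.
\end{lem}

\begin{proof}
The set of indices held at the end of the group is independent of the planted index. An element that is not held then cannot be added later.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $p=k+k^2$ and $N=4Bk^7$.

\spara{The instance.}
Groups $G_p,G_{p-1},\dots,G_{k+1}$ arrive in this order. The group $G_m$ has $N$ elements, each of cost $m-k$. One of them, $o_m$, is planted. It is chosen uniformly and independently of the other groups, and the other elements are \emph{decoys}. A last element $o_*$ of cost $1$ follows, and we put $o_j=o_*$ for $1\le j\le k$. Let $d_j(S)$ be the number of decoys of $S$ that lie in groups $G_m$ with $m\ge j$. Define
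\[
f(S)=\sum_{j=1}^pf_j(S),\qquad f_j(S)=\min\big\{j,\ d_j(S)+j\cdot\ind{o_j\in S}\big\}.
\]
Each $f_j$ is a truncated non-negative linear function, so $f$ is monotone and submodular. One can view $f_j$ as a counter of capacity $j$. A decoy of $G_m$ adds one to each of the counters $1,\dots,m$, whereas $o_m$ fills counter $m$.

\spara{The planted elements are hidden.}
Let $S\subseteq G_p\cup\dots\cup G_m$. The terms $f_j(S)$ with $j>m$ do not involve $G_m$. Let $d=d_{m+1}(S)+|S\cap G_m|$, a number that does not depend on the choice of $o_m$. If $o_m\notin S$, then $\sum_{j\le m}f_j(S)=\sum_{j=1}^m\min\{j,d\}$. If $o_m\in S$, then $S$ has $d-1$ decoys, and
\[
\sum_{j\le m}f_j(S)=m+\sum_{j=1}^{m-1}\min\{j,d-1\}=\sum_{j=0}^{m-1}\big(1+\min\{j,d-1\}\big)=\sum_{j=1}^m\min\{j,d\}.
\]
Thus the whole restriction of $f$ to $G_p\cup\dots\cup G_m$ is independent of the choice of $o_m$. All costs are at least $1$ and $f(V)\le p^2\le4k^4$, so Lemma~\ref{lem:hide} applies with $L=4Bk^4$. The expected number of indices $j>k$ with $o_j\in Q_n$ is therefore at most $k^2L/N=1/k$.

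\spara{Decoys earn little.}
The decoys of a set $S$ cost $\sum_{j>k}d_j(S)$ in total, because a decoy of $G_m$ is counted for $j=k+1,\dots,m$. For $j>k$ we have
\[
f_j(S)-d_j(S)-(j-k)\ind{o_j\in S}\ \le\ k\cdot\ind{o_j\in S},
\]
since $f_j(S)\le d_j(S)$ if $o_j\notin S$, and $f_j(S)=j$ otherwise. For $j\le k$ we use $f_j(S)\le j$. Summing over $j$ gives
\[
g(S)\le\frac{k(k+1)}2+k\,\big|\{j>k:o_j\in S\}\big| .
\]
Hence $\E[g(Q_n)]\le k(k+1)/2+1\le k(k+2)/2$ on average over the planted elements, and so also for some fixed choice of them.

\spara{Planted elements are good at every scale.}
The function $f$ is additive on $\{o_*,o_{k+1},\dots,o_p\}$. The element $o_*$ has value $k(k+1)/2$ and cost $1$, and $o_{k+i}$ has value $k+i$ and cost $i$. Let $1+1/k\le s\le k$. The terms $(k-(s-1)i)^+$ vanish for $i>k^2$, and their sum over $i\ge0$ is at least the integral $k^2/(2(s-1))$. Therefore
\[
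P(s)\ge\frac{k(k+1)}2-s+\sum_{i=1}^{k^2}\big(k-(s-1)i\big)^+
\ge\frac{k^2}2\cdot\frac s{s-1}-\frac{3k}2
\ge\frac{k(k-3)}2\cdot\frac s{s-1}.
\]
For $1\le s<1+1/k$, use $P(s)\ge P(1+1/k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix the scale $s<\infty$ in Algorithm~\ref{alg:random} and argue as in~\cite{NET}. By submodularity, $f(v|Q_i)\le s\,c_v$ for every $v\in V_i$. So $f(S)\le f(Q_i)+s\,c(S)$ for every $S\subseteq V_i$, that is, $f(Q_i)\ge P_i(s)$. The acceptance rule gives $c(Q_i)\le f(Q_i)/s$. Hence
\begin{equation}\label{eq:csg}
g(Q_i)\ge(1-1/s)P_i(s),
\end{equation}
and averaging over $s$ shows that the algorithm attains $\lambda$.

Conversely, an algorithm that attains $\lambda$ is solvent. Theorem~\ref{thm:hard} gives
\begin{equation}\label{eq:finite}
\int_{[1,k]}\min\Big\{k+1,\frac s{s-1}\Big\}\,d\lambda(s)\le\frac{k+2}{k-3}.
\end{equation}
Let $k\to\infty$ and apply monotone convergence.
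\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
For the impossibility, take $k=\Theta(n^{1/9})$ and append elements of value zero to reach size $n$. Since $\int_{1+1/k}^k\frac{ds}{s(s-1)}=\ln(k-1/k)$, inequality~\eqref{eq:finite} gives $\kappa=O(1/\log n)$.

For the algorithm, let $\kappa=1/(1+\ln(n+1))$. With probability $\kappa$, choose a position uniformly at random, and accept only the element $v$ in that position, provided that $g(\{v\})>0$. By subadditivity this branch earns at least $P_i(1)/n\ge\int_1^{1+1/n}P_i(s)s^{-2}ds$. Otherwise run cost-scaled greedy with a scale $s\ge1+1/n$. Give this scale the unconditional density $\kappa/(s(s-1))$, whose total mass is $\kappa\ln(n+1)=1-\kappa$. By~\eqref{eq:csg}, the two branches together attain $\kappa\loff$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:price}}\label{app:price}

In this section we prove that (d) implies (a) in Theorem~\ref{thm:coverage}. Write $\Pi(t)=\int_0^t\pi(y)\,dy$.

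\spara{Levels in one matroid.}
Fix a rank function $r$ and let $h(S)=x(S)-t\,r(S)$. Define $h'$ in the same way from $x'\ge x$ and $0<t'\le t$. If $S$ maximizes $h$ and $S'$ maximizes $h'$, then
\[
h'(S\cup S')-h'(S')\ \ge\ h'(S)-h'(S\cap S')\ \ge\ h(S)-h(S\cap S')\ \ge\ 0 .
\]
So the largest maximizer $S_t$ exists, grows with $x$, and shrinks with $t$. In particular, levels never decrease during the algorithm and offers never increase. Elements that have not arrived have mass zero, so $S_t\cap V_i$ is the largest maximizer inside $V_i$. The levels can therefore be computed online.

The condition $v\in S_t$ is closed in $x$, and it holds whenever $x_v\ge t$. Thus $\ell(v)$ is right-continuous in $x_v$ and at least $x_v$. It follows that $p_v(x)$ is right-continuous in $x_v$ and tends to $0$, so the value $x_v$ in Algorithm~\ref{alg:price} is well defined.

For fixed $x$, as $t$ decreases from $\infty$ to $0$, the set $S_t$ runs through a chain $A_0\subset A_1\subset\dots\subset A_q$, where $A_0$ is the set of loops. Let $t_1>\dots>t_q>0$ be the breakpoints. At $t=t_b$, both $A_{b-1}$ and $A_b$ are maximizers. The elements of $A_b\setminus A_{b-1}$ have level $t_b$, and those outside $A_q$ have level $0$. Put $\delta_b=r(A_b)-r(A_{b-1})$, so that $r(S_t)=\sum_{b:\,t_b\ge t}\delta_b$. The next three lemmas express value, cost and optimum in terms of the pairs $(t_b,\delta_b)$.

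\begin{lem}\label{lem:value}
If $Q$ contains each $v$ independently with probability $1-e^{-x_v}$, then $\E[r(Q)]\ge\sum_b\delta_b(1-e^{-t_b})$.
\end{lem}

\begin{proof}
On $U_b=A_b\setminus A_{b-1}$ consider the rank function $r^b(T)=r(T\cup A_{b-1})-r(A_{b-1})$. Since $A_{b-1}$ and $A_b$ are both maximizers at $t_b$, we have $x(T)\le t_b\,r^b(T)$ for all $T\subseteq U_b$, and $x(U_b)=t_b\delta_b$.

Generate $Q$ by running an independent Poisson clock of rate $x_v$ for each element during one unit of time. Suppose that the elements of $U_b$ whose clocks have rung have rank $\delta_b-D$ under $r^b$. Their span has mass at most $t_b(\delta_b-D)$, so the elements of $U_b$ outside it have total rate at least $t_bD$. Each of these reduces $D$ by one. Hence $\frac{d}{d\tau}\E[D]\le-t_b\E[D]$ at time $\tau$, and $\E[D]\le\delta_be^{-t_b}$ at time $1$. Finally, $r(Q)\ge\sum_br^b(Q\cap U_b)$ by submodularity.
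\end{proof}

\begin{lem}\label{lem:cost}
Let $\Phi(x)=\sum_b\delta_b\Pi(t_b)$. Then $\Phi(0)=0$. Raising $x_v$ from $0$ to $\xi$, with the other masses fixed, increases $\Phi$ by at least $\int_0^\xi\pi(\ell(v))\,dx_v$.
\end{lem}

\begin{proof}
For $x=0$ the chain consists of $A_0$ alone, so $\Phi(0)=0$. Let $H_t(x)=\max_S(x(S)-t\,r(S))$. This function is piecewise linear in $t$, with slope $-r(S_t)$ away from the breakpoints, and $H_0(x)=x(V)$. Hence $x(V)-H_t(x)=\int_0^tr(S_y)\,dy$. Let $\nu$ be the measure on $(0,\infty)$ with $\nu((y,\infty))=\pi(y)$ for all $y\ge0$. By Fubini's theorem,
\[
\Phi(x)=\int_0^\infty r(S_y)\pi(y)\,dy=\int\big(x(V)-H_t(x)\big)\,d\nu(t).
\]
The last integrand is piecewise linear in $x_v$, with right derivative $\ind{v\notin S_t}\ge\ind{t>\ell(v)}$. Integrating over $x_v$ and over $\nu$ proves the claim.
\end{proof}

\begin{lem}\label{lem:dual}
If $s\,\pi(0)\ge1$, then every $S\subseteq V$ satisfies
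\[
r(S)-s\sum_{v\in S}\pi(\ell(v))\le\sum_b\delta_b\big(1-s\,\pi(t_b)\big)^+ .
\]
\end{lem}

\begin{proof}
The function $a(t)=(1-s\pi(t))^+$ is non-decreasing, and $a(0)=0$. If $I$ is a basis of $S$, the left side is at most $\sum_{v\in I}a(\ell(v))$. The set $I$ has no loops, and at most $r(A_b)=\delta_1+\dots+\delta_b$ of its elements have level $t_b$ or more. So this sum is at most $\sum_b\delta_b\,a(t_b)$.
\end{proof}

\spara{Combining the lemmas.}
Every prefix of an instance is an instance, so it suffices to consider the final masses $x$. Let $(t_{jb},\delta_{jb})$ be the pairs for $r_j$. While $x_v$ is being raised, the offer to $v$ exceeds $c_v$. Lemma~\ref{lem:cost} therefore gives
\[
\E[c(Q)]\le\sum_vc_vx_v\le\sum_{j,b}w_j\delta_{jb}\Pi(t_{jb}).
\]
Together with Lemma~\ref{lem:value} and~\eqref{eq:price}, this yields
\begin{equation}\label{eq:primal}
\E[g(Q)]\ \ge\ \sum_{j,b}w_j\delta_{jb}\big(1-e^{-t_{jb}}-\Pi(t_{jb})\big)\ \ge\ \sum_{j,b}w_j\delta_{jb}\,\psi(\pi(t_{jb})).
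\end{equation}
At $t=0$, condition~\eqref{eq:price} says that $\psi(\pi(0))=0$, so $s\,\pi(0)\ge1$ for $\lambda$-almost every $s$. Offers never increase, so $c_v\ge p_v(x)$ for all $v$ at the end. Summing Lemma~\ref{lem:dual} over the matroids gives, for these $s$,
\[
P(s)\le\sum_{j,b}w_j\delta_{jb}\big(1-s\,\pi(t_{jb})\big)^+ .
\]
The integral of the right side against $\lambda$ is the last expression in~\eqref{eq:primal}. Hence the algorithm attains $\lambda$. \qed

\section{The lower bound for coverage functions}\label{app:coverage}

Statement (a) of Theorem~\ref{thm:coverage} clearly implies (b) and (c). We show that each of these implies (d). For later use, $\psi$ is allowed in this section to be any continuous function on $[0,1]$ with $\psi(1)\le0$.

\subsection{A finite version of the price condition}

For $K\ge1$ let $u_i=i/(K+1)$, where $0\le i\le K+1$. Think of $z\in\mathbb R_{\ge0}^K$ as buying $z_i$ units at price $u_i$, starting from the highest price. The profit after the purchase at price $u_i$ is
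\[
W_i(z)=1-\exp\Big(-\sum_{l\ge i}z_l\Big)-\sum_{l\ge i}u_lz_l .
\]
Let $\mathcal A_K$ be the set of vectors $a\in\mathbb R^K$ such that, for some $z\ge0$, we have $a_i\le W_i(z)$ for all $i$. This set is convex because each $W_i$ is concave. It is closed because $W_1(z)\to-\infty$ as $\|z\|\to\infty$. Write $\psi^K=(\psi(u_1),\dots,\psi(u_K))$.

\begin{lem}\label{lem:limit}
If $\psi^K\in\mathcal A_K$ for every $K$, then some price function satisfies~\eqref{eq:price}.
\end{lem}

\begin{proof}
Choose $z$ with $W_i(z)\ge\psi(u_i)$ for all $i$, and put $y_i=\sum_{l\ge i}z_l$ and $y_{K+1}=0$. Let $\pi_K$ equal $u_i$ on $[y_{i+1},y_i)$ and $0$ on $[y_1,\infty)$. Let $D(t)=1-e^{-t}-\int_0^t\pi_K(y)\,dy$. Then $D(y_i)\ge\psi(u_i)$ for $1\le i\le K+1$. The function $D$ is concave on each interval $[y_{i+1},y_i]$ and increasing beyond $y_1$. So for all $t\ge0$,
\[
D(t)\ge\psi(\pi_K(t))-\max_{0\le i\le K}|\psi(u_{i+1})-\psi(u_i)| .
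\]
The error term tends to $0$ as $K\to\infty$. By Helly's selection theorem, a subsequence of the monotone functions $\pi_K$ converges pointwise, and by dominated convergence the limit satisfies~\eqref{eq:price}. By continuity, so does its right-continuous version $\pi$. Inequality~\eqref{eq:price} shows that $\int_0^\infty\pi$ is finite, so $\pi$ tends to $0$.
\end{proof}

\subsection{Ladders}

A \emph{ladder} has $p$ rungs, a width $N$, and costs $0<\gamma_1\le\dots\le\gamma_p<1$. Its skills are the points of a finite uniform probability space that carries mutually independent events $E_{m,a}$ of probability $1/m$, for $1\le m\le p$ and $1\le a\le N$. All skills have the same weight, and the total weight is $p$.

Choose indices $a_p,\dots,a_1\in\{1,\dots,N\}$ independently and uniformly. Let $R_p$ be the set of all skills. For $m=p,\dots,1$, rung $m$ presents $N$ experts with skill sets $R_m\cap E_{m,a}$, each of cost $\gamma_m$. The planted expert is $o_m=R_m\cap E_{m,a_m}$, the others are decoys, and $R_{m-1}=R_m\setminus o_m$.

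The set $R_m$ has weight $m$, every expert has weight $1$, and the planted experts partition the skills. Nothing revealed up to the end of rung $m$ depends on $a_m$. A solvent algorithm holds at most $Bp/\gamma_1$ experts in expectation, whatever $N$ is. By Lemma~\ref{lem:hide}, we can take $N$ so large that the planted experts it holds have expected total weight at most $1$.

Consider a set with $n_m$ decoys from rung $m$. We have $o_j\subseteq R_m$ for $m\ge j$, and $o_j\cap R_m=\emptyset$ for $m<j$. The set $o_j$ is determined by the planted events, which are independent of the events of the decoys. So the uncovered fraction of $o_j$ is $\prod_{m\ge j}(1-1/m)^{n_m}$. We count $o_1$ as fully covered and use $1-1/m\ge e^{-1/(m-1)}$ for $m\ge2$. The covered weight is then at most
\begin{equation}\label{eq:ladder}
1+\sum_{j=1}^p\big(1-e^{-Y_j}\big),\qquad\text{where } Y_j=\sum_{m>j}\frac{n_m}{m-1}.
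\end{equation}

\begin{lem}\label{lem:ladder}
If a solvent preemptive algorithm has final expected profit at least $\sum_m\psi(\gamma_m)$ on every ladder, then some price function satisfies~\eqref{eq:price}.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:limit}, it suffices to rule out $\psi^K\notin\mathcal A_K$. In that case we can strictly separate $\psi^K$ from $\mathcal A_K$. Since $\mathcal A_K$ is closed downward, we obtain a probability vector $\mu$ and a number $\eta>0$ with
\begin{equation}\label{eq:separate}
\sum_i\mu_iW_i(z)\le\sum_i\mu_i\psi(u_i)-\eta\qquad\text{for all }z\ge0 .
\end{equation}
We may assume that $\mu$ is positive and rational. Indeed, for any small $\epsilon>0$ there is such a vector of the form $(1-\epsilon)\mu+\epsilon\mu'$, with $\mu'$ a probability vector. As $W_i\le1$, it satisfies~\eqref{eq:separate} with $\eta/2$ in place of $\eta$.

Choose $p>2/\eta$ so that all the numbers $M_i=p(\mu_1+\dots+\mu_i)$ are integers, and put $M_0=0$. Let block $i$ consist of the rungs $M_{i-1}<m\le M_i$, and give these rungs the cost $u_i$. Take any set of decoys. We may ignore those of rung $1$, since they do not affect~\eqref{eq:ladder}. Let $z_i$ be the number of decoys from block $i$ divided by $M_i$. The cost of the set is
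\[
\sum_lu_lz_lM_l=p\sum_i\mu_i\sum_{l\ge i}u_lz_l .
\]
Put $Y'_j=\sum_{l:\,M_l\ge j}z_l$. A decoy from a rung $m$ of block $l$ contributes one unit to each of the vectors $Y$ and $Y'$. In $Y$ this unit is spread evenly over the first $m-1$ coordinates, and in $Y'$ over the first $M_l\ge m$ coordinates. Both vectors are non-increasing, so $Y$ majorizes $Y'$. By Karamata's inequality for concave functions,
\[
\sum_j\big(1-e^{-Y_j}\big)\le\sum_j\big(1-e^{-Y'_j}\big)=p\sum_i\mu_i\Big(1-\exp\Big(-\sum_{l\ge i}z_l\Big)\Big).
\]
The profit of the decoys is thus at most $1+p\sum_i\mu_iW_i(z)$. The planted experts add at most $1$ in expectation. By~\eqref{eq:separate}, the expected profit of the algorithm, averaged over the planted indices, is at most
\[
2-p\eta+p\sum_i\mu_i\psi(u_i)<\sum_m\psi(\gamma_m).
\]
This contradicts the assumption.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:coverage}}

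\spara{(b) implies (d).}
On a ladder, the planted experts show that $P(s)\ge\sum_m(1-s\gamma_m)^+$. Hence $\int P\,d\lambda\ge\sum_m\psi(\gamma_m)$, and Lemma~\ref{lem:ladder} applies.

\spara{(c) implies (d).}
Fix $K$ and $p$. Build $K$ ladders with $p$ rungs on one common set of skills, with all their events and planted indices mutually independent. Every expert of ladder $l$ costs $u_l$, and the ladders arrive in the order $l=K,\dots,1$. The expected profit of the algorithm is never negative on this instance. So, as before, for large $N$ the planted experts it hires have expected total weight at most $1$.

Suppose that it hires $pZ_l$ decoys from ladder $l$. By~\eqref{eq:ladder} and concavity, these leave at least a fraction $e^{-Z_l}-1/p$ of the skills uncovered. The ladders use independent events, so the uncovered fractions multiply. The decoys of ladders $K,\dots,i$ therefore cover at most a fraction $1-\exp(-\sum_{l\ge i}Z_l)+K/p$.

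Decisions are irrevocable, so the same random vector $Z$ describes the holdings at the end of every ladder. The planted experts of ladder $i$ have value $p$ and cost $pu_i$. Applying (c) at the end of that ladder, and then Jensen's inequality, gives
\[
\psi(u_i)\le\E[W_i(Z)]+\frac{K+1}p\le W_i(\E[Z])+\frac{K+1}p\qquad\text{for all }i .
\]
Let $p\to\infty$. Since $\mathcal A_K$ is closed, $\psi^K\in\mathcal A_K$, and Lemma~\ref{lem:limit} gives (d). \qed

\section{Proofs of Corollaries~\ref{cor:half} and~\ref{cor:four}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
The positive statement is~\eqref{eq:csg} with $s=1+\beta$. Suppose that an algorithm meets the guarantee with $\alpha>\beta/(1+\beta)$. Replacing $\beta$ by $\max\{\alpha,\beta\}$ preserves both the guarantee and this inequality, so assume $\alpha\le\beta$. Since $c(\opt)\le f(\opt)$, the algorithm is solvent with $B=\lceil1+\beta\rceil$.

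We first identify the maximizers of $g$ on a ladder. Spread the cost of each hired expert evenly over her skills. A skill of $o_j$ occurs only in rungs $m\ge j$, where $\gamma_m\ge\gamma_j$. So it contributes at most $1-\gamma_j>0$ per unit of weight, with equality only if it is covered. The planted experts achieve equality for every skill. Thus every maximizer has value $p$ and cost $\sum_m\gamma_m$.

Lemma~\ref{lem:ladder} now applies with $\psi(u)=\alpha-\beta u$. It gives a price function with
\[
\alpha-\beta\pi(t)\le1-e^{-t}-\Pi(t)\qquad\text{for all }t\ge0 .
\]
Let $T$ be exponential with mean $\beta$. Then $\E[\Pi(T)]=\int_0^\infty\pi(y)e^{-y/\beta}dy=\beta\,\E[\pi(T)]$. Taking expectations at $t=T$ yields $\alpha\le\E[1-e^{-T}]=\beta/(1+\beta)$, a contradiction.

Finally, suppose that $f$ and the order must be announced. Let rung $m$ contain, in a fixed order, a copy of its $N$ experts for every possible value of $(a_p,\dots,a_{m+1})$. The copy for the true value has cost $\gamma_m$ per expert, and all other experts cost $p+1$. Now only the costs depend on the planted indices, and nothing revealed up to the end of rung $m$ depends on $a_m$. The added experts strictly decrease the profit of any set, so the argument is unchanged.
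\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
The measure $d\lambda=\frac14s^{-3/2}ds$ dominates $\frac14\loff$. Its profile on $[0,1]$ is
\[
\psi(u)=\frac14\int_1^{1/u}(1-su)\,s^{-3/2}\,ds=\frac12\big(1-\sqrt u\big)^2 .
\]
For $\pi(t)=e^{-2t}$, both sides of~\eqref{eq:price} equal $\frac12(1-e^{-t})^2$. The guarantee follows from Theorem~\ref{thm:coverage}.

For optimality, we claim that a profile with $\psi(1-z)=(A+o(1))z^2$ as $z\downarrow0$, where $A>0$, can satisfy~\eqref{eq:price} only if $A\le\frac18$. Put $z(t)=1-\pi(t)$, a non-decreasing function. Then~\eqref{eq:price} reads
\begin{equation}\label{eq:small}
\psi(1-z(t))\le\int_0^tz(y)\,dy-\big(t-1+e^{-t}\big).
\end{equation}
The left side is at least a positive constant times $z(t)^2$, and the right side is at most $t\,z(t)$. So $\rho=\limsup_{t\downarrow0}z(t)/t$ is finite. Divide~\eqref{eq:small} by $t^2$, and let $t\downarrow0$ along a sequence that attains the upper limit. We obtain $A\rho^2\le(\rho-1)/2$. Hence $\rho>1$ and $A\le(\rho-1)/(2\rho^2)\le\frac18$, which proves the claim.

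The profile of $\kappa\loff$ has $A=\kappa/2$, so the implication from (b) to (d) gives $\kappa\le\frac14$. The profile $\kappa(1-\sqrt u)^2$ has $A=\kappa/4$, so the implication from (c) to (d) gives $\kappa\le\frac12$.
\end{proof}

\end{document}
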